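# Equilibria of Lipschitz pay-as-bid auction games from one scalar equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vanelli, Como, and Fagnani proved that the pay-as-bid auction game with $K$-Lipschitz supply functions, concave demand, and convex costs has a pure-strategy Nash equilibrium. They also determined the shape of equilibrium bids and the set of producers who sell. Their proof combines a piecewise second-order analysis of an auxiliary game with a fixed-point theorem. We give a short proof that uses neither. The intermediate value theorem provides a price, and one tangent-line inequality excludes all deviations. The key is to let each producer who sells nothing start its bid exactly at the clearing price. Demand and costs need only be continuously differentiable. When marginal costs at zero are equal, the construction also gives uniqueness of the bids up to the clearing price, which those authors proved for affine demand.

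## 1 Introduction

An electricity auction can pay all accepted units the clearing price, or it can pay each unit the price at which it was offered. Under the second rule, called pay-as-bid, revenue depends on the whole accepted part of a supply curve. A producer then gains by making its curve steeper, and best responses may fail to exist unless slopes are bounded.

Vanelli et al. (2025) study the game in which slopes are bounded by a constant $K$, demand is concave, and costs are convex. Their main result (Theorem 1 and Corollary 1, with Proposition 3) has three parts. A pure-strategy Nash equilibrium exists. Up to the clearing price, every equilibrium bid has the form $K[p-x_i]_+$. A producer sells a positive quantity exactly when its marginal cost at zero is below the clearing price.

Existence is the hard part. Each rival's activation price $x_j$ creates a kink in a producer's utility, which is itself defined through an implicit equation. To prove that this utility is quasi-concave, Vanelli et al. differentiate the clearing price twice between kinks, classify the intervals by the sign pattern of the utility's derivative, and compare one-sided derivatives at the kinks. They then apply an existence theorem based on Kakutani's fixed-point theorem.

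We construct an equilibrium directly. A producer who sells nothing is indifferent among all activation prices at or above the clearing price, so we place its activation price exactly at the clearing price. Every bid then lies above the line of slope $K$ through its clearing point. Hence all producers, selling or not, face residual demands bounded by lines of one common slope. Against such a line, a producer solves a concave problem in one variable, and adding up the solutions gives a single continuous equation for the price. There is no need to analyze the kinks or to know in advance who sells.

This proves the full result, for the Lipschitz game and the activation price game together. The same equation gives uniqueness up to the clearing price for concave demand when marginal costs at zero are equal, and also when none of them exceeds the constructed price.

### 1.1 Related literature

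Supply function competition goes back to Klemperer and Meyer (1989). Pay-as-bid versions with inelastic demand appear in Holmberg (2009) and Genc (2009). The Lipschitz model was introduced by Vanelli et al. (2023) for affine demand and quadratic costs, and generalized by Vanelli et al. (2025). Both papers obtain existence from quasi-concavity and Proposition 20.3 of Osborne and Rubinstein (1994). We know of no other route in the literature.

Several ingredients below are borrowed. Lemma 1 is the domination argument of Vanelli et al. (2025, Lemma 1), which we reprove in a few lines. For affine demand with all producers selling, our equation (3) is the first-order condition in their Theorem 2. They derive it from an "all-active" game, which they use for uniqueness after existence has been established.

Reducing an oligopoly equilibrium to a scalar equation is the method of Selten (1970) and Szidarovszky and Yakowitz (1977). Supporting an outcome by choosing the slopes of the bids through it is an idea from the deterministic analysis of Klemperer and Meyer (1989). That a firm with no sales can restrain its rivals is familiar from Bertrand competition with unequal costs (see Blume, 2003). Our contribution is the placement of the idle bids, which lets the scalar method handle this game for arbitrary asymmetric convex costs.

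### 1.2 Structure of the paper

Section 2 defines the game. Section 3 contains the entire proof of the main theorem. Sections 4 and 5 draw further consequences, on uniqueness and on the closed form for quadratic costs. Section 6 concludes.

## 2 Model and problem formulation

### 2.1 Pay-as-bid auction games

Let $\mathcal N=\{1,\dots,n\}$, with $n\ge1$, be the set of producers, and fix $K>0$ and $\hat p>0$. The following assumptions hold throughout.

- Each cost function $C_i:\mathbb R_+\to\mathbb R_+$ is continuously differentiable, non-decreasing, and convex.
- The demand function $D:[0,\hat p]\to\mathbb R_+$ is continuously differentiable, strictly decreasing, and concave, with $D(\hat p)=0$.

These follow from the assumptions of Vanelli et al. (2025), who require two continuous derivatives. Note that $D'(p)\le (D(p)-D(0))/p<0$ for $p>0$.

Let $\mathrm{Lip}_K$ be the set of non-decreasing $K$-Lipschitz functions on $[0,\hat p]$ that vanish at $0$. Let $\mathrm{Aff}_K\subseteq\mathrm{Lip}_K$ be the set of *ramps* $p\mapsto K[p-x]_+$, where $x\in[0,\hat p]$ is the *activation price*. The ramp with $x=\hat p$ is the zero bid.

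For a profile $S\in(\mathrm{Lip}_K)^{\mathcal N}$, the function $D-\sum_jS_j$ is continuous, strictly decreasing, positive at $0$, and non-positive at $\hat p$. Its unique zero $p^*=p^*(S)\in(0,\hat p]$ is the *clearing price*. Producer $i$ is *active* if $S_i(p^*)>0$.

**Definition 1 ($\mathcal A$-PAB auction game).** Let $\mathrm{Aff}_K\subseteq\mathcal A\subseteq\mathrm{Lip}_K$. In the $\mathcal A$-pay-as-bid auction game, each producer $i$ chooses $S_i\in\mathcal A$ and receives
$$u_i(S)=p^*S_i(p^*)-\int_0^{p^*}S_i(t)\,\mathrm dt-C_i(S_i(p^*)).\tag{1}$$

The choice $\mathcal A=\mathrm{Lip}_K$ gives the Lipschitz game of Vanelli et al. The choice $\mathcal A=\mathrm{Aff}_K$ with $K=1$ gives their activation price game.

### 2.2 Best responses and Nash equilibria

A bid $S_i\in\mathcal A$ is a *best response* to the rivals' bids $S_{-i}$ if it maximizes $u_i(\cdot,S_{-i})$ over $\mathcal A$. A profile is a (pure-strategy) *Nash equilibrium* if each of its bids is a best response to the others. The rivals affect producer $i$ only through the *residual demand*
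$$R_i(p)=D(p)-\sum_{j\ne i}S_j(p),$$
which is continuous and strictly decreasing. If the market clears at $p$, producer $i$ sells $R_i(p)$.

## 3 Existence of Nash equilibria

We first bound what a producer can earn by selling a given quantity at a given clearing price. We then construct a profile, verify that it is an equilibrium, and deduce the main theorem.

### 3.1 Characterization of best responses

For $p\in\mathbb R$ and $q\ge0$, define
$$\pi_i(p,q)=pq-\frac{q^2}{2K}-C_i(q).\tag{2}$$

**Lemma 1.** *Fix a producer $i$ and rival bids in $\mathrm{Lip}_K$.*

*(i) If a bid $S_i\in\mathrm{Lip}_K$ sells $q$ at clearing price $p$, then $0\le q\le Kp$ and $u_i(S)\le\pi_i(p,q)$. Equality of $u_i(S)$ and $\pi_i(p,q)$ holds if and only if $S_i$ agrees on $[0,p]$ with the ramp of activation price $p-q/K$.*

*(ii) If $p\in[0,\hat p]$ and $q=R_i(p)$ lies in $[0,Kp]$, then that ramp earns $\pi_i(p,q)$.*

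*Proof.* (i) Since $S_i$ is non-negative and $K$-Lipschitz,
$$S_i(t)\ge[q-K(p-t)]_+\qquad\text{for }0\le t\le p.$$
Taking $t=0$ gives $q\le Kp$. The right-hand side is the stated ramp, and its integral over $[0,p]$ is $q^2/(2K)$. The bound follows from (1), and the equality case follows from continuity.

(ii) The ramp takes the value $R_i(p)$ at $p$, so the market clears at $p$. Now apply (i). ∎

### 3.2 Construction of an equilibrium

For $p\in[0,\hat p]$, set
$$\theta(p)=K(n-1)-D'(p),\qquad \alpha(p)=\frac{K\theta(p)}{K+\theta(p)}\in[0,K).$$
Thus $\theta(p)$ is the rate at which residual demand falls when all rival bids have slope $K$. For $p>0$ we have $\theta(p)>0$ and $1/\alpha(p)=1/K+1/\theta(p)$.

**Lemma 2.** *For each $i\in\mathcal N$ and $p\in[0,\hat p]$, the equation*
$$q=\alpha(p)\,[\,p-C_i'(q)\,]_+\tag{3}$$
*has a unique solution $q=Q_i(p)\ge0$, and $Q_i(p)\le Kp$. Moreover, there is a price $p^\circ\in(0,\hat p]$ such that*
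$$\sum_{i\in\mathcal N}Q_i(p^\circ)=D(p^\circ).\tag{4}$$

*Proof.* The right-hand side of (3) is continuous and non-increasing in $q$, with values in $[0,Kp]$. This gives the first claim. Both sides of (3) are continuous in $(p,q)$, so the bounded function $Q_i$ has a closed graph and is therefore continuous. Finally, $\sum_iQ_i-D$ equals $-D(0)<0$ at $0$ and is non-negative at $\hat p$. The intermediate value theorem gives $p^\circ$. ∎

Define
$$q_i^\circ=Q_i(p^\circ),\qquad x_i^\circ=p^\circ-\frac{q_i^\circ}{K}\in[0,p^\circ],\qquad S_i^\circ(p)=K[p-x_i^\circ]_+.\tag{5}$$
In particular, $x_i^\circ=p^\circ$ whenever $q_i^\circ=0$.

**Proposition 1.** *The profile $S^\circ$ is a Nash equilibrium of the $\mathrm{Lip}_K$-PAB auction game.*

*Proof.* By (4), the profile clears at $p^\circ$, and Lemma 1 gives $u_i(S^\circ)=\pi_i(p^\circ,q_i^\circ)$. Write $\theta=\theta(p^\circ)>0$. For every price $p\in[0,\hat p]$ and every producer $j$, active or not,
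$$S_j^\circ(p)\ge q_j^\circ+K(p-p^\circ),\qquad D(p)\le D(p^\circ)+D'(p^\circ)(p-p^\circ),$$
by (5) and by concavity, respectively. Suppose producer $i$ deviates and sells $q\ge0$ at clearing price $p$. These inequalities and (4) give
$$q=R_i(p)\le q_i^\circ-\theta\,(p-p^\circ),\qquad\text{that is,}\qquad p\le p^\circ-\frac{q-q_i^\circ}{\theta}.\tag{6}$$
By Lemma 1(i) and (6), the deviation earns at most
$$g(q)=\Big(p^\circ-\frac{q-q_i^\circ}{\theta}\Big)q-\frac{q^2}{2K}-C_i(q).$$
The function $g$ is concave on $\mathbb R_+$ and satisfies $g(q_i^\circ)=u_i(S^\circ)$. Its derivative at that point is
$$g'(q_i^\circ)=p^\circ-C_i'(q_i^\circ)-\frac{q_i^\circ}{\alpha(p^\circ)}.$$
By (3), this is zero if $q_i^\circ>0$ and non-positive if $q_i^\circ=0$. In both cases $q_i^\circ$ maximizes $g$ on $\mathbb R_+$, so the deviation is not profitable. ∎

### 3.3 Existence and characterization of Nash equilibria

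**Theorem 1.** *Under the assumptions of Section 2.1, consider the $\mathcal A$-PAB auction game with $\mathrm{Aff}_K\subseteq\mathcal A\subseteq\mathrm{Lip}_K$.*

*(i) The game has a Nash equilibrium in which every bid is a ramp.*

*Moreover, let $S$ be any Nash equilibrium, with clearing price $p^*$ and quantities $q_i^*=S_i(p^*)$. Then:*

*(ii) $S_i(p)=K[p-x_i]_+$ on $[0,p^*]$, where $x_i=p^*-q_i^*/K\in[0,p^*]$;*

*(iii) producer $i$ is active if and only if $C_i'(0)<p^*$;*

*(iv) if $j$ is active and $C_i'(0)\le C_j'(0)$, then $i$ is active;*

*(v) if $C_i'(0)=c<\hat p$ for all $i$, then all producers are active.*

*Proof.* (i) The profile $S^\circ$ consists of ramps. By Proposition 1, it admits no profitable deviation in $\mathrm{Lip}_K$, hence none in $\mathcal A$.

(ii) By Lemma 1, $u_i(S)\le\pi_i(p^*,q_i^*)$, and a ramp attains this bound. Since $S_i$ is a best response, equality holds. Lemma 1(i) then gives the claim.

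(iii) Suppose $q_i^*>0$. The zero bid earns $-C_i(0)$, so convexity of $C_i$ gives
$$0\le\pi_i(p^*,q_i^*)+C_i(0)\le q_i^*\Big(p^*-C_i'(0)-\frac{q_i^*}{2K}\Big).$$
Hence $C_i'(0)<p^*$.

Suppose instead $q_i^*=0$, so that $R_i(p^*)=0$ and $u_i(S)=-C_i(0)$. Since $p^*>0$, the quantity $q=R_i(p)$ lies in $(0,Kp]$ for all $p$ slightly below $p^*$. Lemma 1(ii) and the equilibrium condition give $\pi_i(p,q)\le-C_i(0)$, that is,
$$p\le\frac{q}{2K}+\frac{C_i(q)-C_i(0)}{q}.$$
As $p\uparrow p^*$ we have $q\downarrow0$, and so $p^*\le C_i'(0)$.

(iv) This follows at once from (iii).

(v) By (iii), the only alternative is that $p^*\le c$ and nobody is active. Then $D(p^*)=0$, so $p^*=\hat p>c$, a contradiction. ∎

With $K=1$ and $\mathcal A=\mathrm{Aff}_1$, this contains Theorem 1 of Vanelli et al. (2025). With $\mathcal A=\mathrm{Lip}_K$, it contains their Corollary 1.

**Example 1.** The duopoly in Example 3 of Vanelli et al. (2025) shows the role of the idle bids. Let $K=1$, $D(p)=1-p$, $C_1(q)=q^2/2$, and $C_2(q)=bq+q^2/2$, with $b\ge5/7$. Then
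$$\alpha=\tfrac23,\qquad Q_1(p)=\tfrac25p,\qquad Q_2(p)=\tfrac25[p-b]_+.$$
Hence $p^\circ=5/7$ and $x^\circ=(3/7,5/7)$. Producer 2 sells nothing, and producer 1 earns $6/49$.

If producer 2 submitted the zero bid instead, producer 1 could earn $\pi_1(3/4,1/4)=1/8>6/49$. So changing a bid above the clearing price can destroy an equilibrium, contrary to Remark 3 of that paper. This is why (5) specifies the bids on all of $[0,\hat p]$.

## 4 Uniqueness of Nash equilibria

Since $D$ is concave, $\theta$ and $\alpha$ are non-decreasing. The right-hand side of (3) is thus non-decreasing in $p$ and non-increasing in $q$, so each $Q_i$ is non-decreasing. Therefore
$$Z(p)=\sum_{i\in\mathcal N}Q_i(p)-D(p)$$
is strictly increasing, and $p^\circ$ is its only zero. We now compare an arbitrary equilibrium with $S^\circ$.

**Lemma 3.** *Let $S$ be a Nash equilibrium of the $\mathcal A$-PAB auction game, with clearing price $p^*$ and quantities $q_i^*$. Then $q_i^*\le Q_i(p^*)$ for every $i$. If all producers are active, equality holds for every $i$.*

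*Proof.* We may assume $q_i^*>0$, so that $0<p^*<\hat p$. For $p\ne p^*$, set
$$M=p^*-\frac{q_i^*}{K}-C_i'(q_i^*),\qquad \sigma(p)=\frac{q_i^*-R_i(p)}{p-p^*}.$$
The rivals' bids are non-decreasing and $K$-Lipschitz, so $0<\sigma(p)\le\theta(p^*)+o(1)$ as $p\to p^*$. Expanding (2) to first order gives
$$\pi_i(p,R_i(p))-\pi_i(p^*,q_i^*)=(p-p^*)\big(q_i^*-\sigma(p)M+o(1)\big).\tag{7}$$
By Lemma 1, the left-hand side is non-positive whenever $0\le R_i(p)\le Kp$.

This condition holds for $p$ slightly above $p^*$, so (7) forces $M>0$ and $q_i^*\le\theta(p^*)M$. The latter inequality rearranges to
$$q_i^*\le\alpha(p^*)\big(p^*-C_i'(q_i^*)\big).\tag{8}$$
Since the right-hand side of (3) is non-increasing in $q$, it follows that $q_i^*\le Q_i(p^*)$.

Now suppose all producers are active. From $M>0$ we get $q_i^*<Kp^*$, so $0\le R_i(p)\le Kp$ also holds for $p$ slightly below $p^*$. All bids have slope $K$ there by Theorem 1(ii), so $\sigma(p)\to\theta(p^*)$ as $p\uparrow p^*$. Then (7) gives $q_i^*\ge\theta(p^*)M$. Thus (8) is an equality, and $q_i^*=Q_i(p^*)$. ∎

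**Theorem 2.** *In the setting of Theorem 1, suppose that either*

*(a) the marginal costs $C_i'(0)$ are all equal, or*

*(b) $C_i'(0)\le p^\circ$ for every $i$.*

*Then every Nash equilibrium clears at $p^\circ$ and agrees with $S^\circ$ on $[0,p^\circ]$. In case (a) with $\mathcal A=\mathrm{Aff}_K$, the profile $S^\circ$ is the only Nash equilibrium.*

*Proof.* Lemma 3 gives $Z(p^*)\ge0$, so $p^*\ge p^\circ$. Suppose $p^*>p^\circ$. Then $D(p^\circ)>0$, so some $q_j^\circ$ is positive, and (3) gives $C_j'(0)<p^\circ$. Hence (b) holds in either case, and all producers are active by Theorem 1(iii). Lemma 3 now gives $Z(p^*)=0$, a contradiction.

Thus $p^*=p^\circ$. We have $q_i^*\le q_i^\circ$ for all $i$, and both families sum to $D(p^\circ)$, so they coincide. Theorem 1(ii) then identifies the bids on $[0,p^\circ]$.

Finally, in case (a), either everybody is active, or nobody is and $p^\circ=\hat p$. In both situations each ramp is determined by its restriction to $[0,p^\circ]$. ∎

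Case (a) extends the uniqueness statements in Theorem 2 and Corollary 2 of Vanelli et al. (2025) from affine to concave demand. Some condition on the costs is needed. For the duopoly of Example 1 with general $b\ge0$, condition (b) reads $b\le5/7$, and those authors find a continuum of equilibrium outcomes for $5/7<b\le1$.

## 5 The case of affine demand and quadratic costs

Let $D(p)=\gamma(\hat p-p)$ and $C_i(q)=bq+c_iq^2/2$, with $\gamma>0$, $c_i>0$, and $0\le b<\hat p$. Then $\alpha$ is constant, and (3) gives
$$Q_i(p)=d_i[p-b]_+,\qquad d_i=\Big(c_i+\frac1K+\frac1{K(n-1)+\gamma}\Big)^{-1}.$$
With $\Delta=\sum_id_i$, equations (4) and (5) become
$$p^\circ=\frac{\gamma\hat p+b\Delta}{\gamma+\Delta},\qquad x_i^\circ=p^\circ-\frac{d_i}{K}(p^\circ-b).$$
By Theorem 2(a), these formulas describe every equilibrium up to the clearing price. They agree with Theorem 3 of Vanelli et al. (2025). If $n\ge2$, then $d_i\to1/c_i$ as $K\to\infty$, so price equals marginal cost in the limit, as they found.

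## 6 Conclusion

With differentiable concave demand and differentiable convex costs, a Nash equilibrium of the Lipschitz pay-as-bid auction game can be read off from the zero of one increasing function. Starting the idle bids at the clearing price makes inequality (6) valid for every producer. That inequality, together with the intermediate value theorem, replaces both the quasi-concavity analysis and the fixed-point theorem of the original proof.
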